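# The Complexity of Shaped Search for Axis-parallel Rectangles

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the shaped search problem of Chhabra, Jacobs and Štefankovič (2007), an agent is shown the membership oracles of a decreasing sequence of concepts, one after another, and must find a point of the last concept. Each concept keeps at least a $\gamma$ fraction of the volume of its predecessor. We determine the randomized complexity of this problem for axis-parallel rectangles in $\mathbb{R}^d$, up to an absolute constant factor, for every $d$ and every $\gamma$. For $\gamma>1/2$ the amortized number of queries per oracle is $\Theta(\ln(1/\gamma)\ln(d+1))$. For $\gamma\le 1/2$ it is

$$\Theta\Big(\frac1\gamma+m\ln\Big(1+\frac dm\Big)+d\ln\Big(1+\frac md\Big)\Big),\qquad m=\frac{\ln(1/\gamma)}{\gamma}.$$

In particular, for every constant $\gamma\le1/2$ the earlier bound $O(d)$ drops to $O(\ln d)$, and this is optimal. Our agent maintains a rectangle inside the current concept which approximates each side well but may have much smaller volume. The lower bounds hold even for agents that err with probability $1/3$. We also bound the deterministic complexity from both sides in terms of hitting sets for rectangles.

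**Keywords:** computational learning theory, behavioral shaping, membership queries, group testing, dispersion

## 1. Introduction

A behavior which is too rare to be discovered by trial and error can often be taught by rewarding closer and closer approximations of it. Chhabra et al. (2007) turned this procedure, known as behavioral shaping, into a query model. The rewarded behaviors form a decreasing sequence of sets, and consecutive sets have volume ratio at least $\gamma$. The learner can test points only against the current set, and at the end it has to produce one point of the last set.

Their central example is the class of axis-parallel rectangles in $\mathbb{R}^d$, for which they gave three agents. One makes $O(\ln d)$ queries per oracle but requires $\gamma>1/2$. The other two work for all $\gamma$, with bounds that are at least linear in $d$. They asked whether linear dependence is necessary for $\gamma<1/2$ (their Question 1), and what the complexity of the problem is (their Question 5). We know of no later improvement of these bounds, and of no lower bound for randomized agents that grows with $d$. The purpose of this paper is to answer both questions by proving matching upper and lower bounds.

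The closest other line of work concerns *dispersion*, that is, point sets which meet every large rectangle in the unit cube. Sosnovec (2018) showed that $O(\ln d)$ points suffice for rectangles of any fixed volume. The dependence on the volume was improved by Ullrich and Vybíral (2018) and Litvak (2021). Trödler et al. (2024) gave a nearly matching lower bound, and Wengiel (2026) found the exact order for volumes $d^{-\alpha}$. Dispersion is essentially deterministic shaped search with a single oracle. Our problem differs in two ways. First, after the first oracle the agent no longer knows the rectangle in which it is searching. Second, a randomized agent handles a single oracle with $1/\gamma$ expected queries, so lower bounds for dispersion do not apply to it. We do borrow two ideas from this literature: keeping sample points away from the boundary, and the test rectangles of Trödler et al. (2024), which have one short side and many slightly trimmed sides.

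There is also a large literature on learning rectangles. For example, Black et al. (2026) show that labeling $n$ given points according to a constant number of rectangles takes $\Theta(d\log(1+n/d))$ queries, and they obtain the lower bound by embedding independent threshold problems. A search agent is not asked to learn anything, and it may even skip oracles. The work in our lower bounds is to show that its answers must nevertheless carry a lot of information about the sequence.

Section 2 gives the model and states the results. Section 3 presents the agent, and Section 4 proves that it is optimal. Section 5 treats deterministic agents, and Section 6 lists open questions. Three standard facts are proved in the appendix.

## 2. The Shaped Search Model

A *rectangle* is a product of $d$ closed bounded intervals of positive length, called its *sides*. We write $|I|$ for the length of an interval $I$, and $[d]=\{1,\dots,d\}$.

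**Definition 2.1** Let $\gamma\in(0,1)$ and $k\geq 1$. Rectangles $S_0\supseteq S_1\supseteq\dots\supseteq S_k$ form a *$\gamma$-shaping sequence* of length $k$ if $\mathrm{vol}(S_t)\ge\gamma\,\mathrm{vol}(S_{t-1})$ for all $t\in[k]$.

The agent is given $\gamma$ and $S_0$. At time $t=1,\dots,k$ it may make any number of membership queries to $S_t$, and it cannot return to an earlier oracle. It is not given $k$, but it is told when the current oracle is the last one. It *succeeds* if it outputs a point of $S_k$. An agent uses *$q$ queries per oracle* if, for every $k$ and every $\gamma$-shaping sequence of length $k$, its expected total number of queries is at most $kq$. Unless we say otherwise, agents must succeed with probability one.

The result that we improve is the following.

**Theorem 2.2 (Chhabra et al., 2007, Theorem 2.7)** *For every $\gamma$ there are randomized agents with $O(\frac1\gamma+(d+\ln\frac1\gamma)\ln d)$ and with $O(d/\gamma)$ queries per oracle. For every constant $\gamma>1/2$ there is a deterministic agent with $O(\ln d)$ queries per oracle.*

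### 2.1 Our Results

Throughout the paper we put

$$\lambda=\ln\frac1\gamma,\qquad m=\frac\lambda\gamma,\qquad \varphi(x,y)=x\ln\Big(1+\frac yx\Big),$$

with $\varphi(0,y)=0$, and

$$F(d,\gamma)=\begin{cases}1/\gamma+\varphi(m,d)+\varphi(d,m)&\text{for }\gamma\le1/2,\\ \lambda\ln(d+1)&\text{for }\gamma>1/2.\end{cases}$$

**Theorem 2.3** *Let $d\ge1$ and $\gamma\in(0,1)$. The following hold, with absolute implied constants, for the $\gamma$-shaped search problem over rectangles in $\mathbb{R}^d$.*

1. *There is a randomized agent using $O(F(d,\gamma))$ queries per oracle. For $\gamma\ge1/2$ it can be taken to be deterministic.*
2. *Every randomized agent which succeeds with probability at least $2/3$ on every sequence uses $\Omega(F(d,\gamma))$ queries per oracle, even if it is given $k$.*

The three terms for $\gamma\le 1/2$ correspond to three tasks. The agent pays $1/\gamma$ to find a point of the new rectangle, $\varphi(m,d)$ to find which sides have changed noticeably, and $\varphi(d,m)$ to find how much they have changed.

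For deterministic agents the first task is more expensive. Let $N(\varepsilon,d)$ be the least size of a subset of $[0,1]^d$ which meets every open axis-parallel box in $[0,1]^d$ of volume greater than $\varepsilon$.

**Theorem 2.4** *Let $d\ge 1$ and $\gamma\le1/2$. There is a deterministic agent using $O(N(\gamma/2,d)+F(d,\gamma))$ queries per oracle. Every deterministic agent uses $\Omega(N(\gamma,d)+F(d,\gamma))$ queries per oracle.*

The table shows some values as $d\to\infty$. The last column uses known estimates of $N$, which are stated in Section 5. The proofs of the two theorems do not use them.

| | Best bound in Theorem 2.2 | Randomized complexity | Deterministic complexity |
|---|---|---|---|
| $\gamma=3/4$ | $O(\ln d)$ | $\Theta(\ln d)$ | $\Theta(\ln d)$ |
| $\gamma=1/4$ | $O(d)$ | $\Theta(\ln d)$ | $\Theta(\ln d)$ |
| $\gamma=1/\sqrt d$ | $O(d\ln d)$ | $\Theta(\sqrt d\,\ln^2 d)$ | $\Theta(d)$ |
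| $\gamma=1/d$ | $O(d\ln d)$ | $\Theta(d\ln\ln d)$ | $\Theta(d^{5/3})$ |

Theorem 2.3 also locates the point at which linear dependence on the dimension sets in: $o(d)$ queries per oracle suffice exactly when $\gamma=\omega((\ln d)/d)$.

## 3. The Core Algorithm

In this section we prove part 1 of Theorem 2.3. Until the last proof of the section we assume $\gamma\le1/2$ and put $\delta=\gamma/2$.

For small $\gamma$ the agents of Chhabra et al. (2007) keep an outer approximation of $S_t$ whose volume is correct up to a constant factor. We keep an inner approximation, with a precision that does not depend on $d$. As in their agents, we repair the approximation by searching along the axes from a point of $S_t$. As in their center-point algorithm, we repair only the coordinates that need it and charge the repairs to the loss of volume.

**Definition 3.1** An interval $J\subseteq I$ is a *core* of the interval $I$ if $|J|\ge(1-\delta)|I|$. The core is *fresh* if each endpoint of $J$ is at distance at least $\delta|I|/8$ from the corresponding endpoint of $I$. A rectangle $B$ is a core of a rectangle $S$ if each side of $B$ is a core of the corresponding side of $S$.

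A core may occupy only a $(1-\delta)^d$ fraction of $S$. Even so, sampling from it is almost as good as sampling from $S$.

**Lemma 3.2** *Let $B$ be a core of $S$, and let $S'\subseteq S$ be a rectangle with $\mathrm{vol}(S')\ge\gamma\,\mathrm{vol}(S)$. Then*

$$\frac{\mathrm{vol}(B\cap S')}{\mathrm{vol}(B)}\ge\frac{\gamma}{2-\gamma}>\frac\gamma2 .$$

**Proof:** Let $J_i,I_i,I_i'$ be the sides of $B,S,S'$, and let $u_i=|I_i'|/|I_i|$. Then $u_i\le 1$ and $\prod_iu_i\ge\gamma$. Put $f(u)=(u-\delta)/(1-\delta)$, which is positive and increasing on $[\gamma,1]$. Since $|J_i\setminus I_i'|\le(1-u_i)|I_i|$, we have

$$\frac{|J_i\cap I_i'|}{|J_i|}\ge1-\frac{1-u_i}{1-\delta}=f(u_i).$$

For $u,v\le1$,

$$f(u)f(v)-f(uv)=\frac{\delta(1-u)(1-v)}{(1-\delta)^2}\ge0.$$

By induction $\prod_if(u_i)\ge f(\prod_iu_i)\ge f(\gamma)=\gamma/(2-\gamma)$. ■

The next lemma repairs one side. Its cost is constant if the side has lost only an $O(\delta)$ fraction of its length. The first stage is the doubling search familiar from Bentley and Yao (1976).

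**Lemma 3.3** *Let $I$ be the $i$-th side of a rectangle $S$. Suppose that we are given a point $p\in S$ and a core $J$ of an unknown interval $I^\circ\supseteq I$. Let $s=\ln(|I^\circ|/|I|)$. Then a fresh core of $I$ can be found deterministically, without knowledge of $s$, using $O(1+s+\ln(1+s/\delta))$ queries to $S$.*

**Proof:** Write $I=[a,b]$, $J=[l,r]$, $w=|I|$ and $w^\circ=|I^\circ|$. For any real $z$ we can decide whether $a\le z$ with at most one query. If $z\ge p_i$ the answer is yes. Otherwise we query $p$ with its $i$-th coordinate replaced by $z$. The endpoint $b$ is treated symmetrically.

Let $h=2\delta|J|$, so that $\delta w^\circ\le h\le2\delta w^\circ$. Both $J$ and $I$ lie in $I^\circ$, and $w^\circ-|J|\le h$. Therefore

$$l-h\le a\le l+(w^\circ-w)\le l+sw^\circ .$$

We try $j=0,1,2,\dots$ until $a\le l-h+2^jh$. The minimality of $j$ gives

$$2^j\le2(1+sw^\circ/h)\le2(1+s/\delta).$$

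Thus $O(1+\ln(1+s/\delta))$ queries yield a bracket $[a^-,a^+]\ni a$ of length

$$2^jh\le4\delta w\,\mathrm{e}^s(1+s/\delta).\tag{1}$$

In the same way we find a bracket $[b^-,b^+]\ni b$ whose length obeys the same bound.

Now we bisect both brackets in rounds until both have length at most $\delta g/4$, where $g=b^--a^+$ is recomputed in each round. This holds as soon as both lengths are at most $\delta w/8$, since then $g\ge w/2$. By (1), the number of rounds is $O(1+s+\ln(1+s/\delta))$.

At the end $0<g\le w\le(1+\delta/2)g$. We output

$$J'=[\,a^++\delta g/4,\;b^--\delta g/4\,]\subseteq I .$$

Its length is $(1-\delta/2)g\ge\frac{1-\delta/2}{1+\delta/2}\,w\ge(1-\delta)w$. Each of its endpoints is at distance at least $\delta g/4\ge\delta w/8$ from the corresponding endpoint of $I$. ■

We need three more facts, whose proofs are in the appendix. The first is adaptive group testing by binary splitting (see Du and Hwang, 2000). The third is an instance of the diagonal construction of Sosnovec (2018).

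**Lemma 3.4** *Suppose that we are given intervals $J_1,\dots,J_d$ and a point $p$ of $S=I_1\times\dots\times I_d$. The set $U=\{i: J_i\not\subseteq I_i\}$ can be found deterministically with $O(1+\varphi(|U|,d))$ queries to $S$.*

**Lemma 3.5** *On $[0,\infty)^2$ the function $\varphi$ is nondecreasing in each argument. It satisfies $\varphi(x,y)\le y$, $\varphi(cx,cy)=c\,\varphi(x,y)$ for $c>0$, and $\sum_j\varphi(x_j,y_j)\le\varphi(\sum_jx_j,\sum_jy_j)$.*

**Lemma 3.6** *Every rectangle in $[0,1]^d$ of volume at least $1/3$ contains one of the points $(j/7,\dots,j/7)$, $j=0,\dots,7$.*

Let $I_i(t)$ denote the $i$-th side of $S_t$. The agent is as follows.

> **input:** $S_0$, and the oracles for $S_1,\dots,S_k$ in order.
> **assume:** $S_0,\dots,S_k$ is a $\gamma$-shaping sequence, $\gamma\le1/2$.
> **output:** a point of $S_k$.
>
> 1. let $B=J_1\times\dots\times J_d$ be $S_0$ scaled by $1-\delta$ about its center
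> 2. **for** $t=1,\dots,k$ **do**
> 3. $\quad$ query independent uniform points of $B$ until a point $p\in S_t$ is found
> 4. $\quad$ find $U_t=\{i:J_i\not\subseteq I_i(t)\}$ using Lemma 3.4
> 5. $\quad$ for each $i\in U_t$, replace $J_i$ by a fresh core of $I_i(t)$ using Lemma 3.3
> 6. **return** $p$
>
> **Algorithm 1:** Core algorithm

**Lemma 3.7** *In Algorithm 1, $B$ is a core of $S_t$ at the end of iteration $t$. Lines 4 and 5 make $O(kF(d,\gamma))$ queries in total, whichever points $p\in S_t$ are found on line 3.*

**Proof:** The initial $J_i$ is a fresh core of $I_i(0)$. At the end of iteration $t$ we have $J_i\subseteq I_i(t)$. Moreover $J_i$ is a fresh core of $I_i(\tau)$, where $\tau\le t$ is the last time at which $J_i$ was set. Since $|I_i(t)|\le|I_i(\tau)|$, it is also a core of $I_i(t)$. This invariant also justifies each call of Lemma 3.3, with $I^\circ=I_i(\tau)$.

Let $M=\sum_t|U_t|$ be the number of replacements. If the $\nu$-th replacement changes $J_i$ at time $t$, and $J_i$ was previously set at time $\tau$, put $s_\nu=\ln(|I_i(\tau)|/|I_i(t)|)$. The old $J_i$ is a fresh core of $I_i(\tau)$ and is not contained in $I_i(t)$. Hence $|I_i(t)|\le(1-\delta/8)|I_i(\tau)|$, and

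$$s_\nu/\delta\ge1/8.\tag{2}$$

The $s_\nu$ belonging to one coordinate telescope, and so

$$\sum_\nu s_\nu\le\ln\frac{\mathrm{vol}(S_0)}{\mathrm{vol}(S_k)}\le k\lambda,\qquad\sum_\nu\frac{s_\nu}{\delta}\le2km.\tag{3}$$

From (2) and (3) we get $M\le16km$. Clearly also $M\le kd$.

By Lemma 3.5,

$$\sum_t\varphi(|U_t|,d)\le\varphi(16km,kd)\le16k\,\varphi(m,d).$$

So line 4 makes $O(k+k\varphi(m,d))$ queries in total.

By Lemma 3.3 and (2), the $\nu$-th replacement costs $O(s_\nu+\varphi(1,s_\nu/\delta))$. By Lemma 3.5 and (3),

$$\sum_\nu\varphi(1,s_\nu/\delta)\le\varphi(kd,2km)\le2k\,\varphi(d,m).$$

So line 5 makes $O(k\lambda+k\varphi(d,m))$ queries in total. Since $1+\lambda\le1/\gamma$, the lemma follows. ■

**Proof of part 1 of Theorem 2.3:** Let $\gamma\le1/2$. At the start of iteration $t$ the rectangle $B$ is a core of $S_{t-1}$. By Lemma 3.2, line 3 makes at most $2/\gamma$ queries in expectation, whatever the earlier history. Together with Lemma 3.7 this gives the bound.

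For $\gamma=1/2$, Lemma 3.2 says that $B\cap S_t$ has at least a third of the volume of $B$. On line 3 we may therefore query the eight points of Lemma 3.6, rescaled to $B$. This gives a deterministic agent with $O(F(d,1/2))=O(\ln(d+1))$ queries per oracle.

For $\gamma>1/2$ we skip oracles, as Chhabra et al. (2007) do for intervals. Let $\ell=\lfloor(\ln2)/\lambda\rfloor\ge1$, so that $\gamma^\ell\ge1/2$ and $1/\ell=O(\lambda)$. If the last oracle is announced at a time $k\le\ell$, then every side of $S_k$ has at least half the length of the corresponding side of $S_0$. In this case we output the center of $S_0$ and make no queries.

Otherwise we run the agent for $\gamma=1/2$ on the oracles $S_t$ with $\ell\mid t$ or $t=k$. Together with $S_0$ they form a $1/2$-shaping sequence of length $\lceil k/\ell\rceil\le2k/\ell$. The total number of queries is $O(k\lambda\ln(d+1))$. ■

## 4. Lower Bounds

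All sequences in this section start with $S_0=[0,1]^d$, and the agent knows $k$. A lower bound in dimension $d'$ holds in every dimension $d\ge d'$, because we can multiply all rectangles by $[0,1]^{d-d'}$.

### 4.1 Decision Trees

For fixed $k$, a deterministic agent that makes at most $L$ queries is a binary tree of depth at most $L$. (We allow any real $L>0$.) An internal node is labeled by a time and a point, and the times are nondecreasing along every path. A leaf is labeled by an output point. There are at most $2^L$ leaves and at most $2^{L+1}$ nodes.

Call a distribution on $\gamma$-shaping sequences of length $k$ *$L$-hard* if every such tree succeeds on it with probability at most $1/2$. The following is the usual form of Yao's principle.

**Lemma 4.1** *Suppose that an $L$-hard distribution on sequences of length $k$ exists. If an agent has success probability at least $2/3$ and uses $q$ queries per oracle, then $q\ge L/(6k)$.*

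**Proof:** Stop the agent, with an arbitrary output, when it is about to exceed $L$ queries. By Markov's inequality it still succeeds with probability at least $2/3-kq/L$. For each value of its coins it is a tree of depth at most $L$. Hence $2/3-kq/L\le1/2$. ■

For a node $v$, let $P(v)$ be the set of points on the path that starts at $v$ and follows negative answers, including the output at its leaf. Thus $|P(v)|\le L+1$. In a run of the agent, let $v_t$ be the first node which is a leaf or has time at least $t$. Note that $v_t$ is determined by $S_1,\dots,S_{t-1}$. The next observation is what lets us handle agents that skip oracles or give up on them.

**Observation 4.2** *Let $1\le t\le t'\le k$. If the agent succeeds and gets no positive answer at the times $t,\dots,t'-1$, then $P(v_t)$ meets $S_{t'}$. In particular, in a successful run $P(v_t)$ meets $S_t$ for every $t$.*

**Proof:** Take the first point that gets a positive answer at or after $v_t$, or the output if there is none. It belongs to $P(v_t)$, and it lies in $S_{t''}\subseteq S_{t'}$ for some $t''\ge t'$. ■

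As a first application we recover the bound $\Omega(1/\gamma)$ of Chhabra et al. (2007), now for agents that may err. Let $\gamma\le1/8$ and $n=\lfloor1/(2\gamma)\rfloor\ge4$. Take $k=1$, and let $S_1$ be a uniformly random one of $n$ disjoint slabs of volume $\gamma$. With $L=n/4$, the set $P(v_1)$ meets $S_1$ with probability at most $(L+1)/n\le1/2$. Hence

$$q=\Omega(1/\gamma)\qquad\text{for }\gamma\le1/8.\tag{4}$$

### 4.2 Slowly Shrinking Rectangles

We shrink random sides, one after another, to their left or right thirds. Once a side has been shrunk, all later positive examples respect it. By looking at when a constraint was violated for the last time, we can then tell roughly when it was imposed. So the answers reveal not only a point of the target but also much of the order of the constraints.

**Proposition 4.3** *For all $d$ and $\gamma$, an agent with success probability at least $2/3$ uses $\Omega(\min\{1,\lambda\}\ln(d+1))$ queries per oracle.*

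**Proof:** A *literal* is one of the $2d$ conditions $x_i\in[0,1/3]$ and $x_i\in[2/3,1]$. Every point violates at least half of the literals. Let $\ell=\lceil(\ln3)/\lambda\rceil$, so that $1/\ell=\Omega(\min\{1,\lambda\})$. A literal can be imposed on a side $[0,1]$ in $\ell$ steps, each of which shrinks the side by the factor $3^{-1/\ell}\ge\gamma$.

Imposing a random one of the two literals of the first coordinate is $(1/2)$-hard, since a tree of depth at most $1/2$ makes no query. This gives $q\ge1/(12\ell)$, which proves the proposition when $d$ is below any absolute constant. From now on $d$ is large.

Let $b=\lfloor d^{1/5}\rfloor$, $K=b^2$, $k=K\ell$ and $L=(K/8)\log_2b$. Draw $K$ independent uniform literals and impose them in order, using $\ell$ steps for each. If the coordinate of a literal has occurred before, leave the rectangle unchanged during its $\ell$ steps. Split the literals, and the corresponding times, into $b$ consecutive *blocks* of $b$ literals. Let $t_u$ be the first time of block $u$. By Lemma 4.1 it is enough to show that this distribution is $L$-hard.

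Fix a tree of depth at most $L$. For $u\in[b]$, let $y^u$ be the last point that gets a positive answer during block $u$, or the origin if there is none. Let $y^0$ be the origin. These points are determined by the leaf that the run reaches. For every leaf $\xi$ and every $u\in[b]$, define

$$\Lambda_u(\xi)=\{\text{literals violated by }y^{u-1}\text{ and satisfied by all of }y^{u+1},\dots,y^b\}.$$

We bound the probabilities of four events.

*Event $E_1$: two drawn literals have the same coordinate.* Its probability is at most $K^2/d\le1/b$.

*Event $E_2$: for some $u$, a point of $P(v_{t_u})$ satisfies all literals of block $u$.* The node $v_{t_u}$ depends only on the earlier blocks. So the probability is at most $b(L+1)2^{-b}$.

*Event $E_3$: fewer than $K/4$ of the draws are unexpected,* where a draw in block $u$ is called *unexpected* if $y^{u-1}$ violates it. The point $y^{u-1}$ depends only on the earlier blocks. So each draw is unexpected with probability at least $1/2$, conditionally on all previous draws. By the Azuma–Hoeffding inequality, the probability of $E_3$ is at most $\mathrm{e}^{-K/8}$.

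*Event $E_4$: for some leaf $\xi$, at least $K/4$ of the draws belong to the set $\Lambda_u(\xi)$ of their own block $u$.* Fix $\xi$. If $u'\ge u+2$ then $\Lambda_u(\xi)$ and $\Lambda_{u'}(\xi)$ are disjoint, because $y^{u'-1}$ satisfies the literals of the first set and violates those of the second. Thus each literal lies in at most two of the sets, and $\sum_u|\Lambda_u(\xi)|\le4d$. For this fixed $\xi$, the number of draws that belong to the set of their own block is a sum of independent indicators, with mean at most $b\cdot4d/(2d)=2b$. By the Chernoff bound it reaches $K/4$ with probability at most $(8\mathrm{e}/b)^{K/4}$. There are at most $2^L=b^{K/8}$ leaves, so the probability of $E_4$ is at most $(8\mathrm{e}/\sqrt b)^{K/4}$.

For large $d$ the four probabilities sum to at most $1/2$. It remains to show that success implies one of the events. Suppose that the run succeeds, reaches the leaf $\xi$, and none of $E_1,E_2,E_3$ occurs. Since $E_1$ fails, all drawn literals are imposed. Since $E_2$ fails, Observation 4.2 (with $t=t_u$ and $t'$ the last time of block $u$) shows that every block contains a positive answer. Hence each $y^{u'}$ satisfies all literals of the blocks before $u'$. It follows that every unexpected draw of block $u$ belongs to $\Lambda_u(\xi)$. Since $E_3$ fails, $E_4$ occurs. ■

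### 4.3 Trimming a Few Sides

For small $\gamma$ we use two operations. To *trim* a side is to remove a short piece from its left end. To *cut* a side is to replace it by its leftmost $\gamma$ fraction. One step can trim about $m/4$ sides by $2\gamma$ each, or cut one side. After a cut, the agent must try points close to the left faces, and then the trims matter. We use the inequality $1-x\ge\mathrm{e}^{-2x}$ for $0\le x\le1/2$.

The counting in the next proof resembles the space lower bound for approximate membership of Carter et al. (1978): a random set is unlikely to be contained in any member of a small family of sparse sets.

**Proposition 4.4** *Let $\gamma\le1/8$ and $d\ge16m$. An agent with success probability at least $2/3$ uses $\Omega(\varphi(m,d))$ queries per oracle.*

**Proof:** Note that $m>16$. Put

$$\mu=\lfloor m/4\rfloor\ge4,\qquad n=\big\lfloor\sqrt{d/(4m)}\big\rfloor\ge2,\qquad K=4n\mu,\qquad k=8n,\qquad L=\tfrac14K\log_2n .$$

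Draw independent uniform coordinates $z_1,\dots,z_K\in[d]$, and let $Z$ be the set of their values. In each of the first $4n$ steps, take the next $\mu$ of these coordinates and set the corresponding sides to $[2\gamma,1]$. The volume ratio in such a step is at least $(1-2\gamma)^\mu\ge\mathrm{e}^{-4\gamma\mu}\ge\gamma$. At each time $t=4n+1,\dots,8n$, draw an independent uniform $j_t\in[d]$ and cut side $j_t$. We show that this distribution is $L$-hard.

Fix a tree of depth at most $L$. For a finite set $Q$ of points let

$$W(Q)=\{i\in[d]:x_i>\gamma\text{ for all }x\in Q\}.$$

Let $\mathcal W$ be the family of all sets $W(Q)$, where $Q\subseteq P(v)$ for some node $v$. It has at most $4^{L+1}$ members. Say that $Z$ is *exposed* if $Z\subseteq W$ for some $W\in\mathcal W$ with $|W|\le d/n$. Since $K\ge32$,

$$\Pr[Z\text{ is exposed}]\le4^{L+1}n^{-K}=4n^{-K/2}\le1/4.\tag{5}$$

Fix $z_1,\dots,z_K$ such that $Z$ is not exposed. Let $t>4n$, and condition on the cuts before time $t$. This determines $v_t$, and hence the set

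$$Q_t=\{x\in P(v_t):x_i>\gamma\text{ for all }i\in Z\}.$$

We have $Z\subseteq W(Q_t)\in\mathcal W$, and so $|W(Q_t)|>d/n$. The number of sides trimmed or cut before time $t$ is at most

$$K+4n\le8n\mu\le2nm\le d/(2n).$$

So with conditional probability at least $1/(2n)$, the coordinate $j_t$ belongs to $W(Q_t)$ and its side is still $[0,1]$ before the cut.

In that case $P(v_t)$ does not meet $S_t$. Indeed, a point of $P(v_t)\setminus Q_t$ has $x_i\le\gamma$ for some $i\in Z$, while side $i$ lies in $[2\gamma,1]$. A point of $Q_t$ has $x_{j_t}>\gamma$, while side $j_t$ is now $[0,\gamma]$.

By Observation 4.2, a successful run avoids this event at all $4n$ cuts. The probability of that is at most $(1-1/(2n))^{4n}\le\mathrm{e}^{-2}<1/4$. Together with (5), this shows that the distribution is $L$-hard. Lemma 4.1 gives

$$q\ge\frac{\mu\log_2n}{48}=\Omega\big(m\ln(1+d/m)\big).\qquad■$$

### 4.4 Trimming All Sides

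When $m$ is much larger than $d$, one step can trim every side by a random amount, and two oracles are enough for the lower bound. Let $C_0=2^{84}$ (we make no attempt to optimize constants).

**Proposition 4.5** *Let $m\ge C_0d$. An agent with success probability at least $2/3$ uses $\Omega(\varphi(d,m))$ queries per oracle.*

**Proof:** Put $n=\lfloor\frac14\sqrt{m/d}\rfloor\ge2^{40}$, $k=2$ and $L=(d/16)\log_2n$. Since $d\le m\le\gamma^{-2}$, we have $2\gamma n\le1/2$ and $4nd\le m$. Draw $z$ uniformly from $\{0,\dots,n-1\}^d$ and let

$$S_1=\prod_{i=1}^d[2\gamma z_i,1].$$

Then $\mathrm{vol}(S_1)\ge(1-2\gamma n)^d\ge\mathrm{e}^{-4\gamma nd}\ge\gamma$. Obtain $S_2$ by cutting side $j$, where $j\in[d]$ is uniform and independent of $z$.

Fix a tree of depth at most $L$. For a nonempty finite set $Q$ of points, define $g(Q)\in\mathbb{Z}^d$ by

$$g_i(Q)=\Big\lfloor\min_{x\in Q}\frac{x_i}{2\gamma}\Big\rfloor .$$

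The nonempty subsets of the sets $P(v)$ give at most $4^{L+1}$ such vectors. Say that $z$ is *exposed* if it agrees with one of them in at least $d/4$ coordinates. Then

$$\Pr[z\text{ is exposed}]\le4^{L+1}\,2^d\,n^{-d/4}=4\cdot2^d\,n^{-d/8}\le1/4 .$$

Fix a $z$ which is not exposed. It determines $Q=P(v_2)\cap S_1$, and every $x\in Q$ has $x_j\ge2\gamma z_j$. If the agent succeeds, then by Observation 4.2 some $x\in Q$ lies in $S_2$, and so has $x_j\le2\gamma z_j+\gamma$. Hence $Q$ is nonempty and $g_j(Q)=z_j$. This has probability less than $1/4$ over the choice of $j$.

The distribution is therefore $L$-hard, and Lemma 4.1 gives $q\ge L/12=\Omega(d\ln(1+m/d))$. ■

**Proof of part 2 of Theorem 2.3:** For $\gamma>1/2$ the claim is Proposition 4.3. For $1/C_0<\gamma\le1/2$, both $1/\gamma$ and $m$ lie between $1$ and an absolute constant. Then $F(d,\gamma)=O(\ln(d+1))$, and Proposition 4.3 applies again.

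Let $\gamma\le1/C_0$, so that $m\ge C_0$. In view of (4), it is enough to prove $q=\Omega(\varphi(m,d)+\varphi(d,m))$. There are three cases.

If $d\ge16m$, then $\varphi(d,m)\le m\le\varphi(m,d)$, and we use Proposition 4.4.

If $d\le m/C_0$, then $\varphi(m,d)\le d\le\varphi(d,m)$, and we use Proposition 4.5.

If $m/C_0<d<16m$, then $\varphi(m,d)+\varphi(d,m)\le d+m\le17m$. Proposition 4.5 in dimension $d'=\lfloor m/C_0\rfloor\in[d]$ gives $q=\Omega(d')=\Omega(m)$. ■

## 5. Deterministic Agents

Algorithm 1 uses randomness only on line 3, where a hitting set can take its place.

**Proof of Theorem 2.4:** Let $H\subseteq[0,1]^d$ be a set of $N(\gamma/2,d)$ points which meets every open box in the cube of volume greater than $\gamma/2$. On line 3, query the points of $H$ rescaled to $B$. By Lemma 3.2 one of them lies in $S_t$. Lemma 3.7 bounds the remaining queries.

For the lower bound, take a deterministic agent with $q$ queries per oracle, and let $k=1$ and $S_0=[0,1]^d$. On these inputs the agent acts as a tree of depth at most $q$. By Observation 4.2, the set $P(v_1)$ meets every rectangle in the cube of volume at least $\gamma$. Every open box of volume greater than $\gamma$ contains such a rectangle, so $q+1\ge N(\gamma,d)$. Theorem 2.3 gives $q=\Omega(F(d,\gamma))$, and $F(d,\gamma)\ge2$. The two bounds together prove the claim. ■

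Sosnovec (2018) proved that $N(\varepsilon,d)=O(\ln d)$ for every fixed $\varepsilon>0$, as $d\to\infty$. With Theorems 2.3 and 2.4 this gives the following.

**Corollary 5.1** *For every constant $\gamma\in(0,1)$, the deterministic and the randomized complexity of $\gamma$-shaped search over rectangles are both $\Theta(\ln d)$ queries per oracle.*

For small $\gamma$ randomness helps by a polynomial factor. The first two cases of Theorem 1.2 in Wengiel (2026) give

$$N(1/T,d)=\begin{cases}\Theta(T^2)&\text{for }d^{1/4}\le T\le\sqrt{d\ln(2d)},\\ \Theta(d^{1/3}T^{4/3})&\text{for }d^{3/4}\le T\le d^{5/4}.\end{cases}$$

Substituting these estimates into Theorem 2.4 gives deterministic complexity $\Theta(d)$ for $\gamma=1/\sqrt d$, and $\Theta(d^{5/3})$ for $\gamma=1/d$.

## 6. Discussion and Future Work

We have determined the randomized complexity of shaped search over axis-parallel rectangles for all dimensions and all shrinking rates. The agent never needs an approximation of the current rectangle in volume. Knowing each side to relative precision about $\gamma$ is enough, and no agent can save more than a constant factor over the cost of maintaining this knowledge.

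Our description of deterministic agents is less complete. The two bounds of Theorem 2.4 involve $N(\gamma,d)$ and $N(\gamma/2,d)$, and we have not shown that they match for all parameters.

**Question 1** *Is the deterministic complexity $\Theta(N(\gamma,d)+F(d,\gamma))$ for all $d$ and all $\gamma\le1/2$?*

The $O(d/\gamma)$ agent of Chhabra et al. (2007) is *oblivious*: its positive queries to $S_t$ are independent and uniform in $S_t$. Our agent does not have this property.

**Question 2** *How many queries per oracle does an oblivious agent need?*

Finally, Observation 4.2 depends on the order in which the oracles are presented.

**Question 3** *What is the complexity for rectangles if the agent may return to earlier oracles?*

## Appendix A.

Here we prove Lemmas 3.4, 3.5 and 3.6.

**Proof of Lemma 3.4:** For $V\subseteq[d]$, form two points from $p$. In the first, replace $p_i$ by the left endpoint of $J_i$ for all $i\in V$. In the second, use the right endpoints. Both points lie in $S$ if and only if $V\cap U=\emptyset$. So two queries test whether $V$ meets $U$.

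Arrange $[d]$ as the leaves of a binary tree of depth $\lceil\log_2d\rceil$, and identify each node with the set of leaves below it. Test the root, and test the children of every node that meets $U$. This finds $U$. If $U$ is empty we make one test. If $n=|U|\ge1$, the number of nodes that meet $U$ is at most

$$\sum_{j=0}^{\lceil\log_2d\rceil}\min\{2^j,n\}\le2n+n\Big(2+\log_2\frac dn\Big)=O(\varphi(n,d)),$$

and each of them causes at most two further tests. ■

**Proof of Lemma 3.5:** Homogeneity and monotonicity in $y$ are clear, and $\varphi(x,y)\le y$ follows from $\ln(1+u)\le u$. With $u=y/x$ we have $\partial\varphi/\partial x=\ln(1+u)-u/(1+u)\ge0$.

For the last claim we may discard the terms with $x_j=0$. Let $X=\sum_jx_j$. Jensen's inequality with weights $x_j/X$ gives

$$\sum_jx_j\ln\Big(1+\frac{y_j}{x_j}\Big)\le X\ln\Big(1+\frac{\sum_jy_j}{X}\Big).\qquad■$$

**Proof of Lemma 3.6:** Let $a$ be the largest left endpoint and $b$ the smallest right endpoint among the sides. The volume is at most $(1-a)b$. This is clear if $a$ and $b$ come from different sides, and otherwise it follows from $b-a\le(1-a)b$. By the inequality of arithmetic and geometric means, $1-a+b\ge2/\sqrt3>8/7$. Hence $[a,b]$ has length greater than $1/7$ and contains some $j/7$. This number lies in every side. ■
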